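# Missing the Target in Coordination Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Planner offers subsidies in a binary-action global game with strategic complementarities. She wants players to participate exactly when the state exceeds a target. For identically distributed signal errors, Heijmans (2023) achieves this with subsidies that are symmetric for identical players and continuous in payoffs. We determine what these two properties cost when errors are independent and vanishing, but have distributions that may differ and are unknown to the Planner. With sufficiently many players, every symmetric and continuous rule misses the target, for some payoffs and some noise, by almost a quarter of the range of externalities. This holds already in aggregative games, where giving up either property eliminates the miss. A three-point rule never misses by more than a quarter. Over all population sizes, the worst case of Heijmans's rule is exactly $1/e$ of the range in aggregative games and $1/2$ in general.

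## 1 Introduction

A subsidy in a coordination problem can fail in two ways. If it is too small, a valuable technology is not adopted. If it is too large, the technology is adopted when it should not have been. A policymaker who commits to subsidies before she knows the fundamentals therefore cares about the exact state at which behavior tips.

Heijmans (2023) shows how to control this state in a global game. His Planner pays each player enough to make him indifferent at the target, on the assumption that every number of participating opponents is equally likely. We call this the *Laplacian rule*. Unlike divide-and-conquer schemes, it treats identical players identically and varies continuously with payoffs. It also works whatever the distribution of signal errors, provided that all players have the same one.

That proviso is demanding. Large and small investors are rarely equally well informed, and a policymaker seldom knows who is better informed. This paper asks how far the result extends without it. Errors remain independent and vanishingly small, but their distributions may differ and the Planner does not know them.

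Our main result is a sharp limit on what she can achieve. Let $R$ be the largest amount by which opponents' actions can change a player's incentive. If there are sufficiently many players, *every* symmetric and continuous rule misses its target by almost $R/4$ for some payoffs and some noise. The rule may use the payoffs of all players in any way it likes. The bound holds in Heijmans's baseline class of aggregative games, where only the number of participants matters. Both properties are needed for it: in these games there is a continuous rule that never misses, and there is a symmetric rule that never misses.

The bound is attained by a simple rule. The Planner evaluates each player's incentive as if, with probabilities $1/4$, $1/2$ and $1/4$, nobody participates, each opponent tosses a fair coin, or everybody participates. This *three-point rule* misses by at most $R/4$ for any number of players, even when externalities depend on who participates. The Laplacian rule does worse. Over all population sizes, its worst case is exactly $R/e$ in aggregative games and $R/2$ in general. Differences in precision alone suffice to approach both values.

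The reason for the lower bound is topological. A Planner can hit her target by ranking the different types of players and having them lead one another into participation. A symmetric and continuous rule cannot always commit to a ranking, because types can trade places along a continuous path of games. We construct a family of games in which a theorem of Borsuk–Ulam type forces the rule to be undecided among all types at once. At that game, the noise can move the tipping point across an interval of length almost $R/2$.

*Related literature.*—The closest paper is Heijmans (2023), whose model we adopt and whose assumption of identically distributed errors we drop. Global games originate with Carlsson and van Damme (1993), and Laplacian beliefs are discussed by Morris and Shin (2003). Sákovics and Steiner (2012) show that with heterogeneous players such beliefs hold on average, and use this to design subsidies. Corsetti et al. (2004) study differences in precision between a large trader and small ones.

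Frankel et al. (2003) prove that global games select a unique outcome in the limit and that it can depend on the noise. Basteck et al. (2013) and Morris et al. (2023) characterize the selection; our Lemma 1 is a version of such characterizations. Oyama and Takahashi (2020) characterize robustness to incomplete information in generic binary-action supermodular games. These papers ask which outcome is selected in a given game. We bound how far the noise can move the selection after a Planner has done her best to prevent it.

Divide-and-conquer contracts are studied by Segal (2003), Winter (2004), and Bernstein and Winter (2012). Chan (2025) shows that in weighted potential games they are optimal under a wide range of selection criteria. In that literature, discrimination lowers the cost of coordination. Here it improves accuracy.

We borrow several tools. The topological theorem is due to Vassiliev (1988); we use the statements in Karasev et al. (2014) and Blagojević and Ziegler (2014). Topological conflicts between continuity and symmetry are familiar from Chichilnisky (1980). The quantile argument in Lemma 2 and the cycle in Proposition 3 adapt ideas from work on nontransitive dice (Usiskin, 1964; Trybuła, 1965). The weight function behind the constant $1/e$ resembles the random price of Bergemann and Schlag (2008).

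Section 2 gives an example and Section 3 sets out the game. Section 4 states the main results, which Section 5 explains. Section 6 treats other classes of rules and Section 7 concludes. Proofs are collected in the Appendix.

## 2 A Simple Example

This section is informal and is not used in the proofs. A continuum of players decide whether to invest. Half of them are *eager* and earn a benefit of 1 if at least a quarter of the population invests. The others are *cautious* and earn it if at least three quarters invest. The state $x$ is added to the return on investing, and the Planner wants investment exactly when $x>0$.

Under Laplacian beliefs, an eager player expects a benefit of $3/4$ and a cautious player expects $1/4$. The Laplacian rule therefore sets their costs, net of subsidy, to $3/4$ and $1/4$.

Now let errors be uniform on $[-\varepsilon,\varepsilon]$ for eager players and on $[-\sigma\varepsilon,\sigma\varepsilon]$ for cautious players. Suppose everybody switches at the signal $X$. The share of investors reaches $1/4$ and $3/4$ at the states $X-\varepsilon\sigma/(1+\sigma)$ and $X+\varepsilon\sigma/(1+\sigma)$. Under a flat prior, eager and cautious players who observe $X$ then expect benefits of $3/4-d$ and $1/4-d$, where

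$$d=\frac{1-\sigma}{4(1+\sigma)}.$$

Both are indifferent when $X=d$. The target is hit if $\sigma=1$. It is missed by $1/12$ if one group's errors are twice as large as the other's. As $\sigma$ varies, the tipping point covers the interval $(-1/4,1/4)$.

In this one game the Planner has a way out. She can let the eager players lead, which calls for net costs $(1/2,1/2)$. Or she can let the cautious players lead, which calls for $(1,0)$. Either scheme hits the target for every $\sigma$. The Laplacian scheme lies halfway between them. Our main theorem says that with many players, a symmetric and continuous rule must end up halfway in some game.

## 3 The Game

Each player $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, chooses 0 or 1. If $A$ is the set of his opponents who play 1, his gain from playing 1 rather than 0 is

$$x+w_i(A)-c_i+s_i .$$

Here $x$ is the state, $c_i$ is a cost, and $s_i\in\mathbb R$ is a subsidy (a tax if negative). The externality $w_i$ is nondecreasing with respect to inclusion. A *game* is a list $(c_i,w_i)_{i\in\mathcal N}$. It is *aggregative* if each $w_i(A)$ depends only on $n=|A|$, in which case we write $w_i(n)$. The ranges of the externalities are

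$$R_i=w_i(\mathcal N\setminus\{i\})-w_i(\varnothing),\qquad R=\max_iR_i .$$

The state has a continuous and strictly positive density $g$ on $\mathbb R$. Player $i$ observes $x+\varepsilon\eta_i$. The errors $\eta_i$ are independent of each other and of $x$, and $\eta_i$ has a density $f_i$ supported in $[-1/2,1/2]$. We call $f=(f_i)$ a *noise profile*. It *has shape* $f_0$ if $\eta_i=\sigma_i\zeta_i$, where $\sigma_i\in(0,1]$ and the $\zeta_i$ are i.i.d. with a density $f_0$ supported in $[-1/2,1/2]$. Players then differ only in precision. The game, the subsidies, $g$, $f$ and $\varepsilon$ are common knowledge among the players.

### 3.1 Concepts and notation

*Iterated dominance.* In each round, an action is deleted at a signal if it is strictly worse than the other action against all strategies of the opponents that have survived so far. Every Bayesian Nash equilibrium survives.

*Critical states.* The number $x_i$ is player $i$'s *critical state* if, for every $\delta>0$ and all sufficiently small $\varepsilon$, only action 0 survives at his signals below $x_i-\delta$ and only action 1 survives at his signals above $x_i+\delta$. Lemma 1 shows that critical states exist.

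*Expected externalities.* We write $W_i(q)$ for the expectation of $w_i(A)$ when each opponent belongs to $A$ independently with probability $q$. This is a nondecreasing polynomial on $[0,1]$, and $W_i(1)-W_i(0)=R_i$.

## 4 Accurate Subsidies

### 4.1 The Planner's Problem

The Planner fixes a target $\tilde x$ and wants $x_i=\tilde x$ for all $i$. She knows the game but not the noise profile. Her *miss* is $\max_i|x_i-\tilde x|$. It is convenient to describe a subsidy by the *credit*

$$\phi_i=c_i-\tilde x-s_i .$$

This is the externality at which player $i$ is indifferent in state $\tilde x$.

A *rule* assigns a vector of subsidies to every game in its domain. The aggregative $N$-player games form a subset of a Euclidean space. A rule on them is *continuous* if it is continuous in the usual sense. It is *symmetric* if $s_i=s_j$ whenever $c_i=c_j$ and $w_i(n)=w_j(n)$ for all $n$. Symmetry places no restriction on games in which all players differ, so a symmetric rule may use the players' names.

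Two rules are defined for all games. The *Laplacian rule* has credits

$$\phi_i^*=\int_0^1W_i(q)\,dq .$$

In aggregative games this equals $\frac1N\sum_{n=0}^{N-1}w_i(n)$. It is the formula in Theorem 1 and Proposition 2 of Heijmans (2023). The *three-point rule* has credits

$$\phi_i^\circ=\tfrac14W_i(0)+\tfrac12W_i(\tfrac12)+\tfrac14W_i(1).$$

Both are symmetric and continuous.

### 4.2 Sharp Bounds

**Theorem 1.**

(i) *For every $\delta>0$ there is an $N(\delta)$ with the following property. Let $N\ge N(\delta)$, and take any symmetric and continuous rule on aggregative $N$-player games. Then there are such a game, with $R_i=1$ for all $i$, and a noise profile for which*
$$|x_i-\tilde x|\ge\tfrac14-\delta$$
*for at least $(1-\delta)N$ players.*

(ii) *For every $N$, every game and every noise profile, the three-point rule misses by at most $R/4$.*

The second theorem measures the Laplacian rule against this benchmark.

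**Theorem 2.**

(i) *For every $N$ and every noise profile, the Laplacian rule misses by at most $R/e$ in aggregative games and by at most $R/2$ in all games.*

(ii) *Neither constant can be lowered uniformly in $N$. For every shape $f_0$, each constant is approached by games of the respective class with $\{0,1\}$-valued externalities and noise profiles of shape $f_0$.*

## 5 Analysis

We first express critical states in terms of random orderings of the players. A quantile argument then gives the upper bound in Theorem 1, and a topological argument gives the lower bound. The Laplacian rule comes last.

### 5.1 Orderings and Quantiles

Take a nonempty set $S\subseteq\mathcal N$ and a vector $z\in\mathbb R^S$. For $j\in S$ define

$$Z_j=z_j-\eta_j,\qquad B_j=\{k\in S: Z_k<Z_j\}.$$

Suppose that each $k\in S$ switches to action 1 at the signal $X+\varepsilon z_k$. As the state rises, these players switch in increasing order of $Z_k$. Hence $B_j$ is the set of those who have switched before $j$. Let

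$$\overline v_j(S,z)=\mathbb E\,w_j\big(B_j\cup(\mathcal N\setminus S)\big),\qquad \underline v_j(S,z)=\mathbb E\,w_j(B_j).$$

These are $j$'s expected externalities at his switching point when all players outside $S$ play 1 and 0, respectively.

**Lemma 1.** *For all games, subsidies and noise profiles, critical states exist and satisfy*

$$x_i-\tilde x=\sup_{S\ni i,\;z}\ \min_{j\in S}\big[\phi_j-\overline v_j(S,z)\big]=\inf_{S\ni i,\;z}\ \max_{j\in S}\big[\phi_j-\underline v_j(S,z)\big].\tag{1}$$

A group switches late if all its members can be made to expect less than their credits. It switches early if all can be made to expect more. With i.i.d. errors, the choice $S=\mathcal N$, $z=0$ gives $\overline v_j=\underline v_j=\phi_j^*$. The Laplacian rule then has no miss, in line with Heijmans (2023).

For general noise, not everyone in a group can be very pessimistic.

**Lemma 2.** *For every noise profile, every $(S,z)$ and every $q\in[0,1]$, some $j\in S$ has*
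$$\overline v_j(S,z)\ge qW_j(0)+(1-q)W_j(q).$$

At $q=1/2$ the right-hand side equals $\phi_j^\circ-R_j/4$. By (1), the three-point rule yields $x_i\le\tilde x+R/4$ for all $i$. Exchanging the roles of the two actions, as described in Appendix A, gives $x_i\ge\tilde x-R/4$. This proves part (ii) of Theorem 1.

### 5.2 Games Without a Leader

Let $\mathcal C_K$ be the space of $K$-tuples $\xi=(\xi_1,\dots,\xi_K)$ of distinct points in the plane. We use it to index a family of games. Each point stands for one type of player.

**Lemma 3.** *Let $0<\gamma<1/10$, and let $K\ge25/\gamma^5$ and $N\ge K^3/\gamma$ be integers. To each $\xi\in\mathcal C_K$ one can assign, continuously in $\xi$, an aggregative $N$-player game $\Gamma(\xi)$ with $c_i=0$ and $R_i=1$ for all $i$, externality functions $\hat w_1,\dots,\hat w_K$, and numbers $\lambda_1,\dots,\lambda_K\in[0,1]$, such that the following hold.*

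(i) *Permuting the points of $\xi$ permutes the pairs $(\hat w_k,\lambda_k)$ in the same way. It leaves the externality of every player in $\Gamma(\xi)$ unchanged.*

(ii) *Each $\hat w_k$ is the externality of at least one player in $\Gamma(\xi)$.*

(iii) *For each $\xi$ there are a set $S$ of at least $(1-2\gamma)N$ players, indices $k(j)$ with $w_j=\hat w_{k(j)}$ for $j\in S$, and two noise profiles such that, for all $j\in S$,*
$$\overline v_j(S,0)\le\frac{\lambda_{k(j)}}2+10\gamma\quad\text{under the first profile,}$$
$$\underline v_j(S,0)\ge\frac{1+\lambda_{k(j)}}2-10\gamma\quad\text{under the second.}$$

The idea is as follows. The externality $\hat w_k$ rises in two steep steps. The first lies in the lower half of the participation scale, at a position set by the horizontal rank of $\xi_k$. The second lies in the upper half, at a position set by the vertical rank. The first noise profile lets type $k$ switch just before one of his two steps, with nearly equal probabilities. The second lets him switch just after. His expected externality changes by about $1/2$ however the steps are weighted.

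This fails if too many types have a step in the same place. But few points can be crowded both horizontally and vertically, so almost every type can put its weight on an uncrowded step.

The other ingredient is a known theorem.

**Lemma 4** (Vassiliev, 1988; Karasev et al., 2014, Theorem 1.10; Blagojević and Ziegler, 2014, Theorem 1.2). *Let $K$ be prime and let $\beta:\mathcal C_K\to\mathbb R^K$ be continuous. Suppose that permuting the points of $\xi$ permutes the coordinates of $\beta(\xi)$ in the same way. Then all coordinates of $\beta(\xi)$ are equal for some $\xi$.*

Now fix $\delta>0$. Let $\gamma=\min\{\delta,1\}/20$, let $K$ be the smallest prime with $K\ge25/\gamma^5$, and put $N(\delta)=K^3/\gamma$. Take $N\ge N(\delta)$ and a symmetric and continuous rule.

By symmetry and Lemma 3(ii), the players in $\Gamma(\xi)$ with externality $\hat w_k(\xi)$ receive a well-defined common credit $\hat\phi_k(\xi)$. The function $\hat\phi_k$ is continuous. Indeed, the finitely many closed sets $\{\xi:w_i(\xi)=\hat w_k(\xi)\}$, $i\in\mathcal N$, cover $\mathcal C_K$, and on the $i$-th set $\hat\phi_k$ equals the credit of player $i$.

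By Lemma 3(i), permuting the points does not change the game, so it merely permutes the $\hat\phi_k$. Lemma 4 therefore applies to $\beta_k=\hat\phi_k-\lambda_k/2$. It yields a configuration $\xi$ and a number $b$ such that

$$\hat\phi_k=b+\lambda_k/2\quad\text{for all }k.$$

Consider the game $\Gamma(\xi)$. By (1) and Lemma 3(iii), every $i\in S$ has

$$x_i-\tilde x\ge b-10\gamma\quad\text{under the first profile,}$$
$$x_i-\tilde x\le b-\tfrac12+10\gamma\quad\text{under the second.}$$

Use the first profile if $b\ge1/4$ and the second otherwise. Then $|x_i-\tilde x|\ge1/4-10\gamma$ for all $i\in S$. This proves part (i) of Theorem 1.

### 5.3 Differences in Precision

Consider a player who is much less well informed than the others. From his point of view, either all of them have switched or none has. Nesting such differences across many groups produces the worst case for the Laplacian rule in aggregative games.

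**Lemma 5.** *Partition the players into groups $G_1,\dots,G_m$. Let $q_1,\dots,q_m\in(0,1)$ and $\gamma>0$. Suppose that each $j\in G_k$ has $w_j(n)=\mathbf 1\{n\ge n_k\}$, where*
$$n_k\ge\gamma N+\sum_{k'\le k}|G_{k'}|\,q_{k'} .$$
*Then for every $f_0$ there are a noise profile of shape $f_0$ and a vector $z$ such that $\overline v_j(\mathcal N,z)\le1-q_k+1/(\gamma^2N)$ for all $k$ and all $j\in G_k$.*

A player in $G_k$ has Laplacian credit $1-n_k/N$. With equal groups, this exceeds $1-q_k$ by about the same amount $L$ in every group if $q_k$ grows exponentially from $L$ to about $eL$. Since $q_k$ is a probability, the construction works up to $L=1/e$. The proof of Theorem 2 makes this precise and shows that no other noise does more damage.

### 5.4 Discussion

First, the three-point rule retains the moderation that Heijmans emphasizes. Its credit exceeds $W_i(0)$ by at least $R_i/4$. Action 1 is therefore not dominant at any state below $\tilde x+R_i/4$.

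Second, the guarantee has a price. The three-point rule is generally inexact under i.i.d. errors: with identical players, (1) gives $x_i-\tilde x=\phi_i^\circ-\phi_i^*$. A Planner who is sure that errors are identically distributed should keep the Laplacian rule.

Third, the value $1/2$ in Theorem 2 is as bad as the trivial guarantee. The credit $\frac12W_i(0)+\frac12W_i(1)$ misses by at most $R/2$ simply because every expected externality lies between $W_i(0)$ and $W_i(1)$.

Fourth, the lower bounds concern large populations. Our proof gives $N(\delta)=O(\delta^{-16})$, and we have not tried to optimize this.

Fifth, irregular densities play no role. The quantities $\overline v_j$ and $\underline v_j$ are continuous in the noise profile in total variation. The densities in Theorem 1(i) can thus be taken smooth and positive on $[-1/2,1/2]$ at an arbitrarily small loss.

## 6 Special Cases and Extensions

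### 6.1 Giving Up Symmetry or Continuity

Arrange the players of an aggregative game in tiers $T_1,\dots,T_m$, each consisting of identical players. Let $b_k=|T_1|+\dots+|T_{k-1}|$. Give each $i\in T_k$ the credit

$$\phi_i=\frac1{|T_k|}\sum_{n=b_k}^{b_k+|T_k|-1}w_i(n).\tag{2}$$

This is the formula for asymmetric targets in Proposition 3 of Heijmans (2023), evaluated at a common target. We record its accuracy because it shows that both hypotheses of Theorem 1(i) are needed.

**Proposition 1.** *In aggregative games, the credits (2) have zero miss under every noise profile.*

The tiers $T_k=\{k\}$ give a divide-and-conquer rule, which is continuous. Taking the tiers to be the maximal sets of identical players, in any order, gives a symmetric rule.

### 6.2 Rules Based on Own Payoffs

The noise in Theorem 1(i) differs in shape across players. Suppose instead that the rule uses only the recipient's own payoffs, as the Laplacian rule does. Then differences in precision are enough, and continuity is not needed.

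**Proposition 2.** *Fix a shape $f_0$ and $\delta>0$, and let $N$ be sufficiently large. Consider any rule on aggregative $N$-player games in which $s_i$ is a function of $(c_i,w_i)$, the same for all players. It misses by at least $1/4-\delta$ in some game with $\{0,1\}$-valued externalities, under some noise profile of shape $f_0$.*

### 6.3 Heterogeneous Externalities

When identities matter, the three-point rule has a uniqueness property. A *type* is a nondecreasing function $w$ on the subsets of a finite nonempty set of partners. We define $W(q)$ for a type as before. A player has type $w$ if his externality is $w$ with distinct opponents in the roles of the partners.

A *tariff* assigns a credit $\Phi(w)$ to each type. It must be unaffected by renaming partners or adding irrelevant ones, but it need not be continuous. The Laplacian and three-point rules are tariffs.

**Proposition 3.**

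(i) *Let $\mathcal T$ be a nonempty set of types. A tariff yields $x_i\le\tilde x$ for all players, in all games of any size with types in $\mathcal T$ and under all noise profiles, if and only if there is a single $q\in[0,1]$ such that*
$$\Phi(w)\le qW(0)+(1-q)W(q)\quad\text{for all }w\in\mathcal T.$$

(ii) *The three-point rule is the only tariff that misses by at most $R/4$ in all games and under all noise profiles.*

Normalize $W(0)=0$. With i.i.d. errors the Planner can credit each player with the whole area under his curve $W$. With unknown noise, a tariff that is never late can credit only an inscribed rectangle, whose width $1-q$ is the same for all types.

## 7 Concluding Remarks

Symmetric and continuous subsidies hit their target when all players' errors have the same distribution. When these distributions may differ and are unknown, the best guarantee in large aggregative games is a quarter of the range of externalities. The three-point rule attains it, and the Laplacian rule does not.

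We leave three questions open. We do not know the best guarantee for a fixed small number of players. We do not know whether differences in precision alone force a miss of a quarter for rules that use all players' payoffs. And we have not determined how the bounds improve when ratios of precisions are bounded.

## Appendix A: Critical States When $\varepsilon$ Is Small

*Reflection.* Exchange the names of the two actions. Replace $x,\tilde x,\eta_i,\phi_i$ by their negatives, and replace $w_i(A)$ by $-w_i(\mathcal N\setminus(A\cup\{i\}))$. The gain from playing 1 is $x-\tilde x+w_i(A)-\phi_i$, so the result is again a game of the same form, with the same ranges.

Critical states change sign, $W_i(q)$ becomes $-W_i(1-q)$, and $\overline v_j(S,-z)$ in the new game equals $-\underline v_j(S,z)$ in the old one. The credits $\phi^*$ and $\phi^\circ$ of the new game are the negatives of those of the old one. Every statement about late switching thus has a counterpart about early switching.

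**PROOF OF LEMMA 1**

Write $v_j(z)=\overline v_j(\mathcal N,z)$. This function is continuous, because ties have probability zero. It depends only on the differences $z_k-z_j$ and is nonincreasing in each of them.

Suppose that player $j$ observes $y_j$ and that each opponent $k$ switches at $y_k$. Up to ties, $k$ plays 1 exactly when $y_k/\varepsilon-\eta_k<y_j/\varepsilon-\eta_j$. Relative to its prior law, the posterior law of $(\eta_1,\dots,\eta_N)$ has density $g(y_j-\varepsilon\eta_j)/\mathbb E\,g(y_j-\varepsilon\eta_j)$. This tends to 1 uniformly for $y_j$ in a compact interval. On such an interval, $j$'s expected gain from playing 1 is therefore within $\omega(\varepsilon)$ of

$$y_j-\tilde x+v_j(y/\varepsilon)-\phi_j ,$$

where $\omega(\varepsilon)\to0$ and $\omega$ does not depend on $y$.

Let $l_j^n$ be the infimum of the signals at which action 1 survives $n\ge1$ rounds. Let $r_j^n$ be the supremum of those at which action 0 does. Some action survives at each signal, so $l_j^n\le r_j^n$. Both sequences are monotone. Since each action is dominant at extreme signals, they lie in a compact interval that does not depend on $\varepsilon\le1$. Call their limits $l_j\le r_j$.

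Suppose action 1 survives round $n+1$ at $y_j$. By complementarity, the expected gain at $y_j$ against the switching points $l^n_{-j}$ is nonnegative. Let $y_j$ tend to $l_j^{n+1}$ along such signals, and then let $n\to\infty$. Together with the same argument for action 0, this gives, for all $j$,

$$l_j-\tilde x\ge\phi_j-v_j(l/\varepsilon)-\omega(\varepsilon),\qquad r_j-\tilde x\le\phi_j-v_j(r/\varepsilon)+\omega(\varepsilon).\tag{3}$$

Let $D_i$ be the supremum in (1). Fix $S\ni i$ and $z$, and choose $j\in S$ to minimize $l_j/\varepsilon-z_j$. Then $(l_k-l_j)/\varepsilon\ge z_k-z_j$ for all $k\in S$. It follows that $v_j(l/\varepsilon)\le\overline v_j(S,z)$ and $l_i\ge l_j+\varepsilon(z_i-z_j)$. By (3), and since $(S,z)$ was arbitrary,

$$\liminf_{\varepsilon\to0}\,(l_i-\tilde x)\ge D_i .$$

For the converse, let $a$ be the largest of the values $r_k\le r_i$ such that no coordinate of $r$ lies in $[a-\varepsilon,a)$. Then $a\ge r_i-N\varepsilon$. Put $S=\{k:r_k\ge a\}$ and $z=(r_k/\varepsilon)_{k\in S}$.

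If $j\in S$ and $k\notin S$, then $r_k<r_j-\varepsilon$, so $k$ surely switches before $j$. Thus $v_j(r/\varepsilon)=\overline v_j(S,z)$ for all $j\in S$. Now (3) yields $D_i\ge r_i-\tilde x-N\varepsilon-\omega(\varepsilon)$.

Hence $l_i$ and $r_i$ both converge to $\tilde x+D_i$. This proves existence and the first equality in (1). The second follows by reflection. ∎

## Appendix B: Proofs

We use two facts repeatedly. First, the ordering of any independent bounded random variables $Z_j$ with densities arises from a noise profile: take $z=0$ and $\eta_j=-Z_j/C$ with $C$ large. Second, by Chebyshev's inequality, a sum of at most $N$ independent indicators deviates from its mean by $\gamma N$ or more with probability at most $1/(4\gamma^2N)$.

**PROOF OF LEMMA 2**

For $q\in\{0,1\}$ the bound is $W_j(0)$, which is trivial. Otherwise choose $t_k$ with $\Pr(Z_k<t_k)=q$ for each $k\in S$. Let $j\in S$ maximize $t_j$.

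With probability $1-q$ we have $Z_j\ge t_j$. In that event $B_j\cup(\mathcal N\setminus S)$ contains

$$\{k\in S\setminus\{j\}:Z_k<t_k\}\cup(\mathcal N\setminus S).$$

This random set is independent of $Z_j$ and includes each opponent independently with probability at least $q$. So the conditional expected externality is at least $W_j(q)$. In the complementary event it is at least $W_j(0)$. ∎

**PROOF OF LEMMA 3**

Write $\xi_k=(\xi_k^1,\xi_k^2)$. Let $\tau=\min_{k\ne k'}\|\xi_k-\xi_{k'}\|_\infty>0$ and $\psi(y)=\min\{1,\max\{0,y\}\}$.

*Step 1: the types.* For $h\in\{1,2\}$ define a smoothed rank and a measure of crowding:

$$t_k^h=\frac1K\sum_{k'=1}^K\psi\Big(\frac{\xi_k^h-\xi_{k'}^h}{\tau}\Big),\qquad \kappa_k^h=\frac1K\sum_{k'=1}^K\psi\Big(2-\frac{|\xi_k^h-\xi_{k'}^h|}{\tau}\Big).$$

We have $t_k^h\in[0,1]$ and $\kappa_k^h\ge1/K$. Put

$$\theta_k^h=\frac{h-1+t_k^h}2,\qquad\lambda_k=\frac{\kappa_k^2}{\kappa_k^1+\kappa_k^2}.$$

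Define two steps and their weighted sum by

$$e_k^h(n)=\psi\Big(\frac{n/N-4\gamma-(1-8\gamma)\theta_k^h}{\gamma}\Big),\qquad \hat w_k=\lambda_ke_k^1+(1-\lambda_k)e_k^2 .$$

Each $\hat w_k$ is nondecreasing, with $\hat w_k(0)=0$ and $\hat w_k(N-1)=1$. All these objects are continuous in $\xi$ and are permuted along with the points.

*Step 2: few types are crowded.* Call $k$ *crowded* if both $\kappa_k^1$ and $\kappa_k^2$ exceed $\gamma^2$. Tile the plane by a grid of half-open squares of side $\tau$. Each square contains at most one point.

If $\kappa_k^1>\gamma^2$, then the five columns centered on the column of $\xi_k$ contain more than $\gamma^2K$ points. Each point is counted in this way by five columns, so at most $5/\gamma^2$ columns have this property. The same holds for rows. Hence at most $25/\gamma^4\le\gamma K$ types are crowded.

Let $k$ be uncrowded. If $\kappa_k^h>\gamma$ for one $h$, then the other crowding measure is at most $\gamma^2$. The weight of $e_k^h$ in $\hat w_k$ is then at most $\gamma$. This can happen for at most one $h$.

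*Step 3: the game.* Fix $M=\lfloor N/K\rfloor$ disjoint teams of $K$ players each. The remaining players, fewer than $K$, have externality $n/(N-1)$. Let $\rho=\tau/(3M)$.

Team $m\in\{1,\dots,M\}$ gives type $k$ the score $y_{mk}=\xi_k^1+m\xi_k^2$. Let $y_{m(r)}$ be the $r$-th smallest of its scores. The $r$-th member of the team has as his externality the average of the $\hat w_k$ with weights proportional to

$$\max\{0,\ \rho-|y_{mk}-y_{m(r)}|\}.$$

These weights sum to at least $\rho$. So each player's externality is continuous in $\xi$, has range 1, and is unchanged when the points are permuted. This defines $\Gamma(\xi)$ and proves (i).

Call a team *pure* if any two of its scores differ by at least $\rho$. In a pure team, each $\hat w_k$ is assigned to exactly one member $j$, for whom we set $k(j)=k$.

A given pair of points spoils at most one team. To see this, let $(a,a')$ be their difference, and suppose that $|a+ma'|<\rho$ for two values of $m$. Then $|a'|<2\rho<\tau$ and $|a|<(2M+1)\rho\le\tau$, contrary to the definition of $\tau$. So at most $\binom K2<M$ teams are not pure, which proves (ii).

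Let $T$ be the set of players in pure teams, and let $S$ consist of those $j\in T$ for whom $k(j)$ is uncrowded. We have $|\mathcal N\setminus T|\le K-1+K\binom K2\le K^3-1$ and $|T\setminus S|\le\gamma N$. Therefore

$$|\mathcal N\setminus S|+1\le2\gamma N.\tag{4}$$

*Step 4: slots.* Fix $\xi$ from now on. Rank the types by $\xi_k^h$, breaking ties arbitrarily, and let $\pi^h(k)\in\{1,\dots,K\}$ be the rank of $k$. Then

$$Kt_k^h\le\pi^h(k)-1,\qquad\pi^h(k)\le K(t_k^h+\kappa_k^h).$$

The first inequality holds because only points with a strictly smaller coordinate contribute to $t_k^h$. The second holds because every point with a weakly smaller coordinate contributes 1 to $Kt_k^h$ or to $K\kappa_k^h$.

The $2K$ intervals

$$J_k^h=\frac{h-1}2+\Big[\frac{\pi^h(k)-1}{2K},\ \frac{\pi^h(k)}{2K}\Big]$$

have equal length and tile $[0,1]$. They satisfy

$$J_k^h\subseteq[\theta_k^h,\ \theta_k^h+\kappa_k^h/2],\qquad \max J_k^1\le\tfrac12\le\theta_k^2 .\tag{5}$$

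*Step 5: the first noise profile.* Draw $Z_j$ independently for $j\in T$. With probability $\frac12-4\gamma$ each, it is uniform on $J^1_{k(j)}$ or on $J^2_{k(j)}$. With the remaining probability $8\gamma$ it is uniform on $[1,2]$. The noise of players outside $S$ will not affect our bounds. All types are equally represented in $T$, so

$$\sum_{j\in T}\Pr(Z_j<u)=|T|(1-8\gamma)u\quad\text{for }u\in[0,1].$$

Fix $j\in S$, write $k=k(j)$, and let $n_j=|B_j|+|\mathcal N\setminus S|$. Condition on $Z_j=u\in[0,1]$. By (4), the mean of $n_j/N$ is at most $(1-8\gamma)u+2\gamma$. Outside an event of conditional probability at most $1/(4\gamma^2N)\le\gamma$, we thus have

$$n_j/N\le(1-8\gamma)u+3\gamma .$$

In that case $e_k^h(n_j)=0$ whenever $u\le\theta_k^h+\gamma$. By (5), we obtain two bounds.

- If $\kappa_k^1\le\gamma$, this applies to $h=1$ and all $u\in J_k^1$. So $\mathbb E\,e_k^1(n_j)\le\frac12+5\gamma$.
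- If $\kappa_k^2\le\gamma$, it applies to $h=2$ and all $u\in J_k^1\cup J_k^2$. So $\mathbb E\,e_k^2(n_j)\le9\gamma$.

By Step 2, at most one of the two conditions fails, and the corresponding step then has weight at most $\gamma$. Hence $\overline v_j(S,0)\le\lambda_k/2+10\gamma$.

*Step 6: the second noise profile.* Use the same distributions with $[1,2]$ replaced by $[-1,0]$. Now

$$\sum_{j\in T}\Pr(Z_j<u)=|T|\big[8\gamma+(1-8\gamma)u\big]\quad\text{for }u\in[0,1].$$

Fix $j\in S$ and condition on $Z_j=u\in[0,1]$. The mean of $|B_j|$ is at least $N[8\gamma+(1-8\gamma)u]-|\mathcal N\setminus S|-1$. By (4), outside an event of conditional probability at most $\gamma$,

$$|B_j|/N\ge5\gamma+(1-8\gamma)u .$$

In that case $e_k^h(|B_j|)=1$ whenever $u\ge\theta_k^h$. By (5), this applies to $h=1$ on $J_k^1\cup J_k^2$ and to $h=2$ on $J_k^2$. Hence

$$\underline v_j(S,0)\ge\lambda_k(1-9\gamma)+(1-\lambda_k)\big(\tfrac12-5\gamma\big)\ge\frac{1+\lambda_k}2-10\gamma .$$

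This proves (iii). ∎

**PROOF OF LEMMA 5**

Choose $a_k$ such that a variable with density $f_0$ exceeds $a_k$ with probability $q_k$. For $j\in G_k$ and $\sigma\in(0,1)$, put $\eta_j=\sigma^k\zeta_j$ and $z_j=\sigma^ka_k$. Then $Z_j=\sigma^k(a_k-\zeta_j)$. It is negative with probability $q_k$, and its sign does not depend on $\sigma$.

Let $E$ be the event that $|Z_j|>|Z_{j'}|$ whenever $j$ is in an earlier group than $j'$. Since $a_k-\zeta_j\ne0$ almost surely, $\Pr(E)\to1$ as $\sigma\to0$.

Let $j\in G_k$. If $E$ occurs and $Z_j<0$, then $B_j$ is contained in

$$\{j'\in G_1\cup\dots\cup G_k: Z_{j'}<0\}.$$

The size of this set has mean $\sum_{k'\le k}|G_{k'}|q_{k'}$. It reaches $n_k$ with probability at most $1/(4\gamma^2N)$. Therefore

$$\overline v_j(\mathcal N,z)\le1-q_k+\frac1{4\gamma^2N}+1-\Pr(E),$$

and it suffices to take $\sigma$ small. ∎

**PROOF OF THEOREM 2**

*Part (i).* By reflection it suffices to bound $x_i-\tilde x$ from above. In any game, monotonicity gives $\phi_j^*\le\frac12W_j(\frac12)+\frac12W_j(1)$. Lemma 2 with $q=1/2$ and (1) then give the bound $R/2$.

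Now let the game be aggregative and fix $(S,z)$. Put $n_j=|B_j|+N-|S|$. Almost surely, the numbers $n_j$, $j\in S$, are $N-|S|,\dots,N-1$ in some order. Let $U_j=(n_j+V)/N$, where $V$ is uniform on $[0,1]$ and independent of the errors. Define

$$\chi(u)=\frac{\mathbf 1\{u\le1-1/e\}}{u+1/e}.$$

This function is nonincreasing and $\int_0^1\chi=1$. The average of $\mathbb E\chi(U_j)$ over $j\in S$ is the average of $\chi$ over $[1-|S|/N,1]$, which is at most 1. So some $j\in S$ has $\mathbb E\chi(U_j)\le1$.

For this player and $1\le n\le N-1$,

$$\Pr(n_j<n)\le n/N+1/e .$$

This is Markov's inequality if $n/N\le1-1/e$, and it is trivial otherwise. Consequently

$$\phi_j^*-\overline v_j(S,z)=\sum_{n=1}^{N-1}\big[w_j(n)-w_j(n-1)\big]\Big(\Pr(n_j<n)-\frac nN\Big)\le\frac{R_j}e ,$$

and (1) gives the result.

*Part (ii), aggregative games.* Take $0<\gamma<L<1/e$, and choose $m$ with $(1-1/m)^m>L$. Put $q_k=L(1-1/m)^{-k}$ for $0\le k\le m$. Then $q_k<1$ and $q_k-q_{k-1}=q_k/m$, so

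$$\frac{q_1+\dots+q_k}m=q_k-L .$$

Let $N$ be a large multiple of $m$ and form $m$ equal groups. Give group $k$ the externality $\mathbf 1\{n\ge n_k\}$, where $n_k=\lceil N(q_k-L+\gamma)\rceil\in\{1,\dots,N-1\}$. Its Laplacian credit is

$$1-n_k/N\ge1-q_k+L-\gamma-1/N .$$

Lemma 5 applies, and (1) gives $x_i-\tilde x\ge L-\gamma-1/N-1/(\gamma^2N)$ for all $i$. This can be made arbitrarily close to $1/e$.

*Part (ii), general games.* Take two groups of $n$ players each, and let $0<\gamma<1/2$. A member of $G_1$ has externality 1 if at least one member of $G_2$ plays 1. A member of $G_2$ has externality 1 if at least $n^*=\lceil(\frac12+\gamma)n\rceil$ members of $G_1$ play 1. Otherwise externalities are 0. The Laplacian credits are $n/(n+1)$ and $1-n^*/(n+1)$. They tend to $1$ and $\frac12-\gamma$ as $n\to\infty$.

Use the noise and the vector $z$ from the proof of Lemma 5, with $q_1=q_2=1/2$. As $\sigma\to0$, the value $\overline v_j(\mathcal N,z)$ tends to $1/2$ for $j\in G_1$. For $j\in G_2$ it tends to the probability of at least $n^*$ heads in $n$ fair tosses, which vanishes as $n\to\infty$. By (1), misses arbitrarily close to $\frac12-\gamma$, or larger, occur. ∎

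**PROOF OF PROPOSITION 1**

Fix $(S,z)$. Let $T_k$ be the first tier that meets $S$, and put $U=S\cap T_k$. The earlier tiers and $T_k\setminus U$ lie outside $S$. So the member $j$ of $U$ with the $r$-th smallest $Z_j$ has

$$|B_j|+|\mathcal N\setminus S|\ge b_k+|T_k|-|U|+r-1 .$$

The players in $U$ are identical. The average of $\overline v_j(S,z)$ over $U$ is therefore at least the average of the $|U|$ largest terms in (2), and hence at least their common credit. By (1), $x_i\le\tilde x$ for all $i$.

Reflection turns (2) into the same formula with the order of the tiers reversed. So $x_i\ge\tilde x$ as well. ∎

**PROOF OF PROPOSITION 2**

Take $b\in(0,1/4)$ with $b>1/4-\delta$, and put $\mu=\min\{1/(4b),\,2/(1+2b)\}>1$. Choose $m$ with $\mu(m-1)>m$. Define $\gamma>0$ by $2\gamma=1/m-1/(\mu(m-1))$, and let $N\ge(m+1)/\gamma$.

For $k=1,\dots,m-1$, let $\phi^k$ be the credit of a player with cost 0 and externality $\mathbf 1\{n\ge n_k\}$, where $n_k=\lceil kN/m\rceil$. Define

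$$\Lambda(\phi)=\frac{\mathbf 1\{\phi>b\}}{\max\{b,\ 1-\phi+b\}} .$$

If $\phi\ge1-b$ or $\phi\le b$, one of $\Lambda(\phi)$ and $\Lambda(1-\phi)$ is at least $1/(2b)$. Otherwise their sum is

$$\frac1{1-\phi+b}+\frac1{\phi+b}\ge\frac4{1+2b}.$$

So $\Lambda(\phi)+\Lambda(1-\phi)\ge2\mu$ for every real $\phi$.

Reflection, followed by adding 1 to externalities and credits, replaces $n_k$ by $N-n_k$ and $\phi^k$ by $1-\phi^k$. It also replaces $f_0$ by its mirror image. After reflecting and reversing the indices if necessary, we may therefore assume that

$$\Sigma:=\sum_k\Lambda(\phi^k)\ge\mu(m-1),\qquad n_k\ge kN/m-1 .$$

Discard the types with $\Lambda(\phi^k)=0$. For the others put $q_k=1/\Lambda(\phi^k)\in(0,1)$, so that $\phi^k-(1-q_k)\ge b$. Form a game in which the number $|G_k|$ of players of type $k$ is within 1 of $N\Lambda(\phi^k)/\Sigma$. Then

$$\gamma N+\sum_{k'\le k}|G_{k'}|q_{k'}\le\gamma N+\frac{kN}{\mu(m-1)}+m\le\frac{kN}m-\gamma N+m\le n_k .$$

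By Lemma 5 and (1), the miss is at least $b-1/(\gamma^2N)$. Since $b$ and $\gamma$ do not depend on the rule, this exceeds $1/4-\delta$ for all large $N$ and all rules. ∎

**PROOF OF PROPOSITION 3**

*Part (i).* Sufficiency follows from Lemma 2 and (1). For necessity, suppose that the inequality fails at every $q$ for some type in $\mathcal T$. By compactness of $[0,1]$, there are a finite set $\mathcal T_0\subseteq\mathcal T$ and $\delta>0$ such that, for every $q$, some $w\in\mathcal T_0$ has

$$\Phi(w)\ge qW(0)+(1-q)W(q)+2\delta.\tag{6}$$

Choose $m\ge1$ such that $W(q+1/m)\le W(q)+\delta$ for all $w\in\mathcal T_0$ and all $q\le1-1/m$.

Form layers $0,\dots,m$, each large enough to supply the partners of any type in $\mathcal T_0$. Players in layer $k$ have a type that satisfies (6) at $q_k=k/m$. Their partners lie in layer $k+1$, or in layer 0 if $k=m$. For $j$ in layer $k$, let $Z_j$ be *low*, that is, uniform on $[k,k+1]$, with probability $q_k$. Otherwise let it be *high*, that is, uniform on $[m+1+k,\,m+2+k]$.

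Let $k<m$. If $Z_j$ is low, no partner precedes $j$. If it is high, exactly the low partners do. Hence

$$\overline v_j(\mathcal N,0)=q_kW(0)+(1-q_k)W(q_{k+1})\le\Phi(w)-\delta .$$

Layer $m$ is always low and layer 0 is always high. So a player in layer $m$ has $\overline v_j(\mathcal N,0)=W(0)\le\Phi(w)-2\delta$. By (1), $x_i\ge\tilde x+\delta$ for all $i$.

*Part (ii).* The three-point rule has the property by Theorem 1(ii). Let $\Phi$ be any tariff that has it. For a constant type, a zero miss forces $\Phi(w)=W(0)$, as required.

Now fix $R>0$ and let $\mathcal T$ consist of all types with range $R$. By (1), adding a constant to all credits adds that constant to all critical states. Apply part (i) to $\Phi-R/4$, and its reflected version to $\Phi+R/4$. This yields $q,q'\in[0,1]$ such that, for all $w\in\mathcal T$,

$$q'W(q')+(1-q')W(1)-\frac R4\ \le\ \Phi(w)\ \le\ qW(0)+(1-q)W(q)+\frac R4 .\tag{7}$$

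Take $t\in(0,1)\setminus\{q,q'\}$. Consider the type that equals $R$ if at least $\lceil td\rceil$ of $d$ partners play 1, and 0 otherwise. As $d\to\infty$, we have $W(y)\to R\,\mathbf 1\{y>t\}$ for $y\ne t$. Comparing the two ends of (7) gives

$$q'\,\mathbf 1\{q'<t\}+(1-q)\,\mathbf 1\{q>t\}\ge\tfrac12 .$$

Taking $t$ near 0 shows that $q\le1/2$. Taking $t$ near 1 shows that $q'\ge1/2$. If $q<q'$, any $t$ between them makes the left-hand side zero. Hence $q=q'=1/2$, and both ends of (7) equal $\frac14W(0)+\frac12W(\frac12)+\frac14W(1)$. ∎
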